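# Signal detection when the variances can be chosen: entropy and exact minimax constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the mean of a heteroscedastic Gaussian sequence vanishes, against alternatives separated in $l_2$ norm, when the statistician shares a measurement budget among the coordinates. Making the variances very unequal, at random, turns out to be far better than any fixed allocation. For sparse signals and arbitrary noise levels, we find the minimal budget of random and of sequential allocations, with exact asymptotic constants. The sequential budget is proportional to a truncated Shannon entropy of the noise profile, with constant $\sqrt{2/(\pi e)}$. It is attained by measuring a coordinate for as long as its squared $z$-score exceeds one. Optimality follows from a sharp inequality for Brownian stopping times. We also obtain exact constants for mildly ill-posed inverse problems, and non-asymptotic rates over all $l_p$-bodies with $p\le2$.

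## 1. Introduction

Laurent, Loubes and Marteau [13] test "$\theta=0$" in the model
$$Y_j=\theta_j+\sigma_j\epsilon_j,\qquad 1\le j\le n, \tag{1.1}$$
where the $\sigma_j>0$ are known and the $\epsilon_j$ are independent standard Gaussian variables. In an inverse problem, $1/\sigma_j$ is proportional to the $j$-th singular value. Their least favourable signals sit on the noisiest coordinates, so heterogeneity appears there as a handicap. But variances depend on how long each coordinate is measured, and a signal cannot seek out the noisy coordinates if these are drawn at random. We therefore ask: *can heterogeneity be made to help, and which heterogeneity is best?*

Let $X_j(t)=\theta_jt+W_j(t)$, with independent Brownian motions $W_j$. Observing $X_j$ on $[0,T_j]$ gives an estimate of $\theta_j$ with variance $1/T_j$, and costs $\sigma_j^2T_j$. Spending one unit on each coordinate gives (1.1). A design with budget $B$ must always satisfy
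$$\sum_j\sigma_j^2T_j\le B .$$
Designs and tests may use a random seed $\xi$, independent of the signal and the noise. We distinguish three kinds of design.

- In a **fixed** design, $T$ is deterministic.
- In a **random** design, $T$ is a function of $\xi$. It is chosen before any observation.
- A **sequential** design proceeds in stages. Each stage selects a coordinate, using $\xi$ and the past, and continues its path up to a stopping time.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. We write $B_{\rm fix}(\mathcal F,\rho)$, $B_{\rm ran}(\mathcal F,\rho)$ and $B_{\rm seq}(\mathcal F,\rho)$ for the infimum of the budgets at which some design of the given kind and some test $\Phi$ satisfy
$$\mathbb P_0(\Phi=1)\le\alpha,\qquad \sup_{\theta\in\mathcal F,\ \|\theta\|_2\ge\rho}\mathbb P_\theta(\Phi=0)\le\beta .$$
Put
$$\Sigma=\sum_j\sigma_j^2,\qquad q_j=\frac{\sigma_j^2}{\Sigma},\qquad \lambda=\ln\frac{1-\alpha}{\beta},\qquad \gamma=\sqrt{\frac2{\pi e}} .$$
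For $\mathcal F=\mathbb R^n$, the answer is as follows.

| Design | $\rho^2B/\Sigma$ | Equal $\sigma_j$ |
|---|---|---|
| fixed | $\asymp\big(\sum_j q_j^{2/3}\big)^{3/2}$ | $\asymp\sqrt n$ |
| random | $\sim\lambda\sum_j q_j\ln^2(1/q_j)$ | $\sim\lambda\ln^2n$ |
| sequential | $\sim\gamma\lambda\sum_j q_j\ln(1/q_j)$ | $\sim\gamma\lambda\ln n$ |

The first row follows directly from [13]. The other two are proved here. They hold uniformly over all profiles as the entropy of $q$ tends to infinity.

For given variances, non-asymptotic rates are due to Baraud [2] and to [13]. Chhor, Mukherjee and Sen [8] completed the sparse case, and sharp asymptotics for inverse problems are in [11]. Sequential design goes back to Chernoff [7]. Haupt, Castro and Nowak [10] and Castro [6] study it for homoscedastic sparse signals with a minimal amplitude. For equal $\sigma_j$, Castro's Theorem 3.1 gives $\rho^2B/\Sigma\ge2\ln\frac1{2(\alpha+\beta)}$, which misses the factor $\ln n$. Jamieson, Haas and Recht [12] treat a related search problem with unknown amplitude and prevalence, up to logarithmic factors.

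Examining a few random items closely and many items coarsely is a known device in computer science. It appears in Levin's work investment strategy [14, 3] and in the precision sampling of Andoni, Krauthgamer and Onak [1], from which we take the use of reciprocals of uniform variables. It gives nearly linear bounds for identity testing with coordinate queries [4]. An upper bound of order $n\,\mathrm{polylog}(n)$ for equal unit variances is thus to be expected. Our contribution consists of the exact constants, the matching lower bounds and the dependence on an arbitrary profile.

Sections 2 and 3 give lower and upper bounds for sparse signals. Section 4 treats ellipsoids and $l_p$-bodies. Section 5 contains the proofs, except for two results on Brownian motion that are proved in Section 6.

We finish with notation. Let $\mathcal S_{k,n}$ be the set of vectors of $\mathbb R^n$ with at most $k$ non-zero entries. The standard Gaussian density is $\varphi$, so that $\gamma=2\varphi(1)$. The symbol $\bullet$ stands for ran or seq. For $m,k\ge1$, let
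$$G_{\rm seq}(m,k)=\gamma\ln(m\wedge k),\qquad G_{\rm ran}(m,k)=\ln^2m-\ln^2\frac m{m\wedge k}.$$
Both are non-decreasing in each variable. The truncated entropy of the profile is
$$H=\sum_jq_j\ln(k\wedge q_j^{-1}).$$
Constants $c,C$ may depend on $\alpha,\beta$ and on tuning parameters, but not on $n,k,\sigma$ or $\rho$. By Brownian scaling, multiplying all alternatives by $a$ divides the minimal budgets by $a^2$.

## 2. Lower bounds

Knowing $\|\theta\|_2$ does not tell us the size of the entries of $\theta$. The first result limits how well one stopping rule can serve all sizes at once. Let
$$\ell_s(x,t)=\cosh(x/\sqrt s)\,e^{-t/(2s)}$$
be the likelihood ratio of a drift $\pm s^{-1/2}$ with random sign.

**Proposition 1.** *For each $\varepsilon>0$ there is $N\ge2$ such that every bounded stopping time $\tau$ of a Brownian motion $W$ satisfies*
$$\int_0^\infty\mathbb E\big(\ell_s(W_\tau,\tau)-N\big)_+\,ds\le\frac{1+\varepsilon}{\gamma}\,\mathbb E\tau. \tag{2.1}$$
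*Consequently, if $P^\mu$ is the law of Brownian motion with drift $\mu$, every stopping time with values in $[0,\infty]$ satisfies*
$$\int_{\mathbb R}P^\mu(\tau=\infty)\,\frac{d\mu}{|\mu|^3}\le\sqrt{\frac{\pi e}2}\;E^0\tau. \tag{2.2}$$
*The constant in (2.2) is the best possible.*

We now introduce a family of priors. Let $r>0$ and let $\omega$ be a probability vector with $\max_j\omega_j\le1/m$. For $s\le m$, the prior $\Pi_s$ has independent coordinates, with $\theta_j=\pm r/\sqrt s$ with probability $s\omega_j/2$ each, and $\theta_j=0$ otherwise.

**Proposition 2.** *Let $\varepsilon\in(0,1)$ and let $M$ be large enough, depending only on $\varepsilon$. Suppose that $s_0\ge M$ and $Ms_0\le s_1\le m/M$. Then every observable event $A$ satisfies*
$$\sup_{s_0\le s\le s_1}\mathbb P_{\Pi_s}(A)\ \ge\ \mathbb E_0\Big[\mathbf 1_A\exp\Big(-\frac{(1+\varepsilon)r^2}{G}\sum_j\omega_jT_j\Big)\Big]-\varepsilon .$$
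*Here $G=\gamma\ln(s_1/s_0)$ for a sequential design, and $G=\ln^2(m/s_0)-\ln^2(m/s_1)$ for a random design.*

**Theorem 1.** *For each $\varepsilon>0$ there is $H_0=H_0(\varepsilon,\alpha,\beta)$ such that, whenever $H\ge H_0$,*
$$B_\bullet(\mathcal S_{k,n},\rho)\ge(1-\varepsilon)\,\frac{\lambda}{\rho^2}\sum_{j=1}^n\sigma_j^2\,G_\bullet(1/q_j,k).$$

**Comment.** The least favourable priors randomize the number $s$ of non-zero entries. With equal variances, its density is proportional to $1/s$ against sequential designs, and to $\ln(n/s)/s$ against random designs.

## 3. Upper bounds

With Section 4 in mind, we allow the sparsity to depend on the coordinate. Given $k_j\in[1,\infty]$ and $\varepsilon\in(0,1)$, set
$$m_j=k_j\wedge q_j^{-1},\qquad \Theta_\varepsilon=\Big\{\theta:\ \sum_j\theta_j^2\,\mathbf 1\{m_j\theta_j^2\ge\varepsilon\}\ge1\Big\}.$$
Both procedures use a small $\eta>0$, a large $K$, and $\lambda'=(1+\eta)\lambda$.

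**The random design.** Draw independent uniform variables $U_j$ on $[0,1]$, and put
$$V_j=\frac{U_j}{\lambda'}\vee\frac{\varepsilon}{m_j},\qquad r_j=\frac{V_j}{\varepsilon q_j}\ge1,\qquad z_j=K+\sqrt{2(1+\eta)\ln r_j},\qquad T_j=\frac{(z_j+K)^2}{V_j}.$$
If this allocation exceeds the budget, observe nothing and reject. Otherwise reject when $|X_j(T_j)|>z_j\sqrt{T_j}$ for some $j$.

**The sequential design.** A *check of size $u$* observes successive new increments of $X_j$ of duration $16u$. If $Z_1,Z_2,\dots$ are these increments divided by $4\sqrt u$, the check ends at the first $i$ with $|Z_1+\dots+Z_i|\le2i$.

Let $h(z)=(z^2-1)_+$, $t_0=K\lambda'$ and $t_j=K^2m_j$. Treat each coordinate in turn.

1. Observe $X_j$ until $t_0$. Keep it with probability $\min\{1,h(X_j(t_0)/\sqrt{t_0})/K\}$.
2. If it is kept, continue as long as $X_j(t)^2>t$, but not beyond $t_j$.
3. Run a check of size $t_j$ if it survived until $t_j$, and of size $K^2$ otherwise.

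Accept if all coordinates are finished within the budget. Reject if the budget runs out.

Both tests will have a very small level $\delta$. We use the remaining level by also rejecting, independently, with probability $\alpha-\delta$.

**Proposition 3.** *For suitable $\eta,K,\delta,C$, depending only on $\varepsilon,\alpha,\beta$, these procedures have level $\alpha$ and power at least $1-\beta$ on $\Theta_\varepsilon$. Their budgets are, respectively,*
$$(1+\varepsilon)\lambda\sum_j\sigma_j^2G_{\rm ran}(1/q_j,k_j)+C\sum_j\sigma_j^2\ln(e/q_j)$$
*and*
$$(1+\varepsilon)\lambda\sum_j\sigma_j^2G_{\rm seq}(1/q_j,k_j)+C\Sigma .$$

**Theorem 2.** *As $H\to\infty$, uniformly in $n,k,\sigma$ and $\rho$,*
$$B_\bullet(\mathcal S_{k,n},\rho)=(1+o(1))\,\frac{\lambda}{\rho^2}\sum_{j=1}^n\sigma_j^2\,G_\bullet(1/q_j,k).$$

**Comments.**

1. By Propositions 1 and 2 of [13], the squared minimax rate of a fixed design over $\mathbb R^n$ is of order $(\sum_jT_j^{-2})^{1/2}$. Hölder's inequality gives $\sum_j\sigma_j^{4/3}\le B^{2/3}(\sum_jT_j^{-2})^{1/3}$, with equality when $T_j\propto\sigma_j^{-2/3}$ exhausts the budget. Hence
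$$B_{\rm fix}(\mathbb R^n,\rho)\asymp\rho^{-2}\Big(\sum_j\sigma_j^{4/3}\Big)^{3/2}. \tag{3.1}$$
By Jensen's inequality, the right side is at least $\Sigma\rho^{-2}e^{H/2}$. Fixed designs pay exponentially in the entropy, and sequential designs pay linearly.

2. Suppose that the $\sigma_j$ are equal and $k=n$. The random design creates variances whose increasing rearrangement grows like $j/\ln j$. It thus turns a direct problem into a mildly ill-posed one with shuffled coordinates. This divides the budget by a factor of order $\sqrt n/\ln^2n$.

3. The sparse test of [13] combines a quadratic statistic with thresholding. Once the variances are randomized, thresholding alone is asymptotically optimal, even over all of $\mathbb R^n$.

## 4. Minimax budgets over ellipsoids and $l_p$-bodies

For positive weights $a_j$ and $0<p\le2$, let $\mathcal E_{a,p}(R)=\{\theta:\sum_j|a_j\theta_j|^p\le R^p\}$.

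### 4.1 Ellipsoids

Here the index set is $\mathbb N^*$ and the problem is mildly ill-posed.

**Theorem 3.** *Let $a_j=j^\nu$ and $\sigma_j=j^b$, with $\nu>0$, $b\ge0$ and $R$ fixed. Put*
$$D=\Big(\frac{2\nu+2b+1}{2b+1}\cdot\frac{R^2}{\rho^2}\Big)^{1/(2\nu)} .$$
*Over $\mathcal E_{a,2}(R)$, as $\rho\to0$,*
$$B_{\rm fix}\asymp\frac{D^{2b+3/2}}{\rho^2},\qquad B_{\rm ran}\sim\frac{\lambda D^{2b+1}\ln^2D}{(2b+1)\rho^2},\qquad B_{\rm seq}\sim\frac{\gamma\lambda D^{2b+1}\ln D}{(2b+1)\rho^2}.$$

Randomization alone therefore changes the exponent of the squared separation rate. It improves from $B^{-2\nu/(2\nu+2b+3/2)}$ to $(B/\ln^2B)^{-2\nu/(2\nu+2b+1)}$.

### 4.2 $l_p$-bodies

The next result is non-asymptotic. It needs no condition on the entropy, and no monotonicity or growth condition on $a$ or $\sigma$. In exchange, it identifies the budget only up to constants. Put
$$g_{\rm seq}(m,k)=\ln\big(e(m\wedge k)\big),\qquad g_{\rm ran}(m,k)=\ln(em)\ln\big(e(m\wedge k)\big).$$
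For $r>0$, let $J_r=\{j\le n:a_jr\le R\}$. For $j\in J_r$, let $k_j=(R/(a_jr))^{2p/(2-p)}$, with $k_j=\infty$ if $p=2$. Let $i_j$ be the rank of $\sigma_j$ in decreasing order within $J_r$, with ties broken arbitrarily.

**Theorem 4.** *Let $\mathcal V_\bullet(r)=\sum_{j\in J_r}\sigma_j^2\,g_\bullet(i_j,k_j)$. There are $c,C>0$, depending only on $\alpha,\beta$, such that*
$$B_\bullet(\mathcal E_{a,p}(R),r/2)\ge c\,\frac{\mathcal V_\bullet(r)}{r^2},\qquad B_\bullet(\mathcal E_{a,p}(R),2r)\le C\,\frac{\mathcal V_\bullet(r)}{r^2}.$$
*Likewise, if $\sigma_1\ge\dots\ge\sigma_n$, then $B_\bullet(\mathcal S_{k,n},\rho)\asymp\rho^{-2}\sum_j\sigma_j^2g_\bullet(j,k)$ for all $k\le n$.*

For exponentially growing variances, Theorem 4 and (3.1) show that all three budgets over $\mathcal S_{k,n}$ are of order $\max_j\sigma_j^2/\rho^2$. In such severely ill-posed problems, randomization and feedback gain only a constant factor.

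## 5. Proofs

### 5.1 Proof of the lower bounds

#### 5.1.1 Proof of Proposition 2

By scaling, take $r=1$. The $T_j$ are bounded, so the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ is $\prod_j\exp(\theta_jX_j(T_j)-\theta_j^2T_j/2)$. That of $\mathbb P_{\Pi_s}$ is therefore
$$L_s=\prod_j\Big(1+s\omega_j\big[\ell_s(X_j(T_j),T_j)-1\big]\Big).$$
We may ignore the coordinates with $\omega_j=0$. Note that $s\omega_j\le s/m\le1/M$ for $s\le s_1$.

**Sequential designs.** Choose $N$ from Proposition 1 applied with $\varepsilon/2$, and let $M\ge2N$. Define
$$y_s=1-\ell_s\wedge N,\qquad \psi(x,t)=\int_{s_0}^{s_1}\Big(y_s(x,t)+\frac{y_s(x,t)^2}M\Big)ds,\qquad \Delta=\ln\frac{s_1}{s_0}.$$
Since $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$, Jensen's inequality gives
$$\bar L:=\int_{s_0}^{s_1}L_s\frac{ds}{s\Delta}\ \ge\ \exp\Big(-\frac1\Delta\sum_j\omega_j\psi(X_j(T_j),T_j)\Big). \tag{5.1}$$

We have $1-\ell_s\le t/(2s)$, and $\ell_s-1\le x^2/s$ when $x^2\le s$. Hence $|y_s|\le N\min\{1,(x^2+t)/s\}$. Using Cauchy–Schwarz for the last bound, we obtain
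$$\int_0^\infty y_s^2\,ds\le2N^2(x^2+t),\qquad|\psi|\le2Ns_1,\qquad\psi^2\le8N^2s_1(x^2+t).$$
For a bounded stopping time $\tau$, we have $\mathbb EW_\tau^2=\mathbb E\tau$ and $\mathbb E\ell_s(W_\tau,\tau)=1$. The latter gives $\mathbb Ey_s=\mathbb E(\ell_s-N)_+$. By (2.1),
$$\mathbb E\psi(W_\tau,\tau)\le\Big(\frac{1+\varepsilon/2}\gamma+\frac{4N^2}M\Big)\mathbb E\tau,\qquad\mathbb E\psi(W_\tau,\tau)^2\le16N^2s_1\mathbb E\tau. \tag{5.2}$$

Let $\kappa=(1+\varepsilon)/\gamma$ and $f_j(x,t)=\exp\{\omega_j(\psi(x,t)-\kappa t)\}$. We claim that, for large $M$,
$$\mathbb Ef_j(W_\tau,\tau)\le1\quad\text{for every bounded stopping time }\tau. \tag{5.3}$$
Put $\tau'=\tau\wedge(\omega_j\sqrt M)^{-1}$. On $\{\tau>\tau'\}$, the function $\psi$ changes between the two times by at most $4Ns_1\le4N\tau'/\sqrt M$. Thus
$$\psi(W_\tau,\tau)-\kappa\tau\le Y:=\psi(W_{\tau'},\tau')-(\kappa-4N/\sqrt M)\tau'.$$
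For large $M$ we have $\omega_jY\le1$, so $e^{\omega_jY}\le1+\omega_jY+\omega_j^2Y^2$. By (5.2),
$$\mathbb EY+\omega_j\mathbb EY^2\le\Big(-\frac\varepsilon{2\gamma}+\frac{36N^2}M+\frac{4N+2\kappa^2}{\sqrt M}\Big)\mathbb E\tau'\le0 .$$
This proves (5.3).

To pass to several coordinates, let $\Psi_j(x,t)=\sup_\tau\mathbb Ef_j(x+W_\tau,t+\tau)$, the supremum being over bounded stopping times. We use a standard fact of optimal stopping [16, Chapter 3]. Since $f_j$ is bounded and continuous, $\Psi_j$ is lower semicontinuous, $\Psi_j\ge f_j$, and $\mathbb E\Psi_j(x+W_\tau,t+\tau)\le\Psi_j(x,t)$ for all bounded $\tau$.

Each stage of the design moves only one coordinate. The product of the $\Psi_j$ at the current states is thus a $\mathbb P_0$-supermartingale, indexed by the stages. It starts at $1$ by (5.3). With Fatou's lemma if there are infinitely many stages, we get
$$\mathbb E_0\prod_jf_j(X_j(T_j),T_j)\le1 .$$
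By Markov's inequality and (5.1), outside an event of $\mathbb P_0$-probability at most $e^{-\varepsilon\Delta/2}\le M^{-\varepsilon/2}$,
$$\bar L\ge\exp\Big(-\frac\kappa\Delta\sum_j\omega_jT_j-\frac\varepsilon2\Big).$$
Integrating over $A$ proves the result once $M^{-\varepsilon/2}\le\varepsilon/2$.

**Random designs.** Condition on $\xi$, and put $Q=\sum_j\omega_jT_j$. Choose $\eta\in(0,1)$ with $(1+\eta)^2/(1-\eta)\le1+\varepsilon$. Let
$$D_s=\{j:\ T_j>2(1-\eta)s\ln(m/s)\}.$$
For large $M$, the signal vanishes on $D_s$ with $\Pi_s$-probability at least $\exp\{-(1+\eta)s\,\omega(D_s)\}$.

Consider $j\notin D_s$. Write $x=T_j/s$ and $\ell=\ell_s(X_j(T_j),T_j)$. The squared Hellinger distance between the two laws of this coordinate is
$$d_j^2=\mathbb E_0\big(\sqrt{1+s\omega_j(\ell-1)}-1\big)^2 .$$
We use $(\sqrt{1+u}-1)^2\le\min(|u|,u^2)\le|u|^{1+\eta}$. If $x\le1$, then $d_j^2\le(s\omega_j)^2(\cosh x-1)\le(s\omega_j)^2x$. If $x>1$, convexity gives $\mathbb E_0\ell^{1+\eta}\le e^{\eta(1+\eta)x/2}\le(m/s)^{\eta(1-\eta^2)}$, and so
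$$d_j^2\le(s\omega_j)^{1+\eta}\big(1+\mathbb E_0\ell^{1+\eta}\big)\le2s\omega_j(s/m)^{\eta^3}.$$
In both cases $d_j^2\le2\omega_jT_j(s/m)^{\eta^3}$. The total variation distance between the product laws outside $D_s$ is at most $(\sum d_j^2)^{1/2}$. Therefore
$$\mathbb P_{\Pi_s}(A\mid\xi)\ge e^{-(1+\eta)s\,\omega(D_s)}\,\mathbb P_0(A\mid\xi)-\sqrt{2Q(s/m)^{\eta^3}}. \tag{5.4}$$

We average (5.4) against the probability measure $\chi(ds)=2\ln(m/s)\,ds/(sG)$ on $[s_0,s_1]$. If $j$ belongs to some $D_s$ in this range, let $s^*$ be the supremum of these $s$. Then
$$\int s\,\mathbf 1\{j\in D_s\}\,\chi(ds)\le\frac{2s^*(\ln(m/s^*)+1)}G\le\frac{1+1/\ln M}{1-\eta}\cdot\frac{T_j}G .$$
Moreover $\int2(s/m)^{\eta^3}\chi(ds)\le\delta_M/G$, where $\delta_M=4\int_0^{1/M}u^{\eta^3-1}\ln(1/u)\,du$ tends to $0$. For large $M$, Jensen's inequality gives
$$\int\mathbb P_{\Pi_s}(A\mid\xi)\,\chi(ds)\ge e^{-(1+\varepsilon)Q/G}\,\mathbb P_0(A\mid\xi)-\sqrt{\delta_MQ/G}.$$
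If $Q/G\le\ln(1/\varepsilon)$, the last term is at most $\varepsilon$ for large $M$. Otherwise the first term on the right is at most $\varepsilon$, while the left side is non-negative. In either case the last term can be replaced by $\varepsilon$. Averaging over $\xi$ ends the proof. ∎

#### 5.1.2 A bound on each set of coordinates

Fix a design and a test with level $\alpha$ and power at least $1-\beta$ on a set $\Theta$. Put $A=\{\Phi=0\}$ and $\bar T_j=\mathbb E_0[T_j\mid A]$, so that $B\ge\sum_j\sigma_j^2\bar T_j$. If $\Pi_s(\Theta)\ge1-\varepsilon$ for all $s\in[s_0,s_1]$, Proposition 2 and Jensen's inequality give
$$r^2\sum_j\omega_j\bar T_j\ge\frac G{1+\varepsilon}\ln\frac{1-\alpha}{\beta+2\varepsilon}. \tag{5.5}$$

**Lemma 1.** *Let $I$ be a set of $m$ coordinates. Suppose that $\Theta$ contains every $k$-sparse vector supported in $I$ with $\rho\le\|\theta\|_2\le2\rho$. Then:*

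*(i) $\rho^2\sum_{j\in I}\bar T_j\ge(1-o(1))\,\lambda m\,G_\bullet(m,k)$, uniformly as $m\wedge k\to\infty$;*

*(ii) $\rho^2\sum_{j\in I}\bar T_j\ge c\,m\,g_\bullet(m,k)$ for all $m,k\geq 1$.*

*Proof.* (i) Take $\omega$ uniform on $I$, $r^2=(1+\varepsilon)\rho^2$, $s_0=M$ and $s_1=(m\wedge k)/M$. Under $\Pi_s$, the size of the support has mean $s$ and variance at most $s$. For large $M$, Chebyshev's inequality gives $\Pi_s(\Theta)\ge1-\varepsilon$. For both kinds of design,
$$G=\Big(1-\frac{2\ln M}{\ln(m\wedge k)}\Big)G_\bullet(m,k).$$
Apply (5.5), let $m\wedge k\to\infty$, and then let $\varepsilon\to0$.

(ii) By (i), we may assume that $m\wedge k$ is bounded. Let $(e_j)$ be the canonical basis and consider $\theta=\rho e_j$. Under $\mathbb P_0$, the process $\rho X_j(t)$ ever reaches $-K\rho^2t-\delta$ with probability $e^{-2K\delta}$. Bounding the likelihood ratio from below off this event, and using Jensen's inequality, we get
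$$\beta\ge e^{-\delta}(1-\alpha)e^{-(K+1/2)\rho^2\bar T_j}-e^{-2K\delta}.$$
Taking $\delta$ small and then $K$ large gives $\rho^2\bar T_j\ge c$. This settles sequential designs, and random designs with bounded $m$.

For a random design and large $m$, take $\theta=\rho e_j$ with $j$ uniform on $I$. Given $\xi$, let $I'=\{j\in I:\rho^2T_j>\frac12\ln m\}$. The part of the likelihood ratio coming from $I\setminus I'$ has mean $1-|I'|/m$ and variance at most $m^{-1/2}$. Thus
$$\beta\ge\mathbb E_0\Big[\mathbf 1_A\Big(1-\frac{|I'|}m\Big)\Big]-m^{-1/4}\ge\mathbb P_0(A)\Big(1-\frac{2\rho^2\sum_{j\in I}\bar T_j}{m\ln m}\Big)-m^{-1/4}.$$
Since $\mathbb P_0(A)\ge1-\alpha>\beta$, this gives $\rho^2\sum_{j\in I}\bar T_j\ge cm\ln m$. ∎

#### 5.1.3 Proof of Theorem 1

Order the coordinates so that $\sigma_1\ge\dots\ge\sigma_n$, and put $\sigma_{n+1}=0$. Since $H\le\ln k$, we may assume that $k$ is large. Lemma 1(i) and monotonicity give, for every $m$,
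$$\rho^2\sum_{j\le m}\bar T_j\ge\sum_{j\le m}\big[(1-\varepsilon)\lambda G_\bullet(j,k)-C\big],$$
where $C$ accounts for the small values of $m$. Multiply by $\sigma_m^2-\sigma_{m+1}^2$ and sum over $m$:
$$\rho^2B\ge(1-\varepsilon)\lambda\sum_j\sigma_j^2G_\bullet(j,k)-C\Sigma .$$

It remains to replace $j$ by $1/q_j$. If $q_j\ge j^{-1-\varepsilon}$, then $G_\bullet(1/q_j,k)\le(1+\varepsilon)^2G_\bullet(j,k)$. The other indices satisfy
$$\sum_{j:\ q_j<j^{-1-\varepsilon}}q_j\ln^2(e/q_j)\le C\sum_jj^{-(1+\varepsilon)/(1+\varepsilon/2)}\le C'. \tag{5.6}$$
Finally, $\sum_jq_jG_{\rm seq}(1/q_j,k)=\gamma H$ and $\sum_jq_jG_{\rm ran}(1/q_j,k)\ge H^2$. The additive constants are thus negligible for large $H$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 5.2 Proof of the upper bounds

#### 5.2.1 Proof of Proposition 3

Choose $\eta$ with $(1+\eta)^4\le1+\varepsilon$. Then choose $\delta\in(0,\alpha)$ with $(1-\alpha+\delta)(e^{-\lambda'}+\delta)\le\beta$, which is possible because $\lambda'>\lambda$. It suffices to show that, before the final independent rejection, the two errors are at most $\delta$ and $e^{-\lambda'}+\delta$.

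**Random design.** We have $r_j\ge\max\{1,U_j/(\lambda'\varepsilon q_j)\}$, so $\mathbb Er_j^{-1-\eta}\le\lambda'(1+1/\eta)q_j$. Under $\mathbb P_0$, some threshold is exceeded with probability at most
$$\sum_j\mathbb Ee^{-z_j^2/2}\le\lambda'(1+1/\eta)e^{-K^2/2}.$$
This is at most $\delta/2$ for large $K$.

Let $\theta\in\Theta_\varepsilon$. If $m_j\theta_j^2\ge\varepsilon$, then $\mathbb P(V_j>\theta_j^2)\le e^{-\lambda'\theta_j^2}$. With probability at least $1-e^{-\lambda'}$, some $j$ therefore has $V_j\le\theta_j^2$, that is, $|\theta_j|\sqrt{T_j}\ge z_j+K$. The second error is at most $e^{-\lambda'}+e^{-K^2/2}$.

For the cost, note that $(z_j+K)^2\le2(1+\eta)^2\ln r_j+C$. The law of $V_j$ has an atom of mass at most $\lambda'\varepsilon/m_j$ at $\varepsilon/m_j$, and density $\lambda'$ on $(\varepsilon/m_j,1/\lambda')$. Hence
$$\mathbb ET_j\le2\lambda'(1+\eta)^2\int_{1/(m_jq_j)}^{1/q_j}\frac{\ln u}u\,du+C\ln\frac e{q_j}=\lambda'(1+\eta)^2G_{\rm ran}(1/q_j,k_j)+C\ln\frac e{q_j}.$$
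Also $\sigma_j^2T_j=\Sigma(z_j+K)^2/(\varepsilon r_j)\le C\Sigma$. By independence, the total cost $\mathcal C$ has variance at most $C\Sigma\,\mathbb E\mathcal C$. Chebyshev's inequality gives
$$\mathbb P\big(\mathcal C>(1+\eta)\mathbb E\mathcal C+C'\Sigma\big)\le\frac C{4\eta C'}\le\frac\delta2$$
for large $C'$. Rejecting on this event cannot increase the second error.

**Sequential design.** We use the following lemma, proved in Section 6.

**Lemma 2.** *Let $X$ have law $P^\mu$, and let $F_t=\{X(u)^2>u\text{ for all }u\in[1,t]\}$ and $F_\infty=\bigcap_tF_t$. Then $E^0[h(X(1))\mathbf 1_{F_t}]=\gamma/t$ for $t\ge1$. Moreover, there are numbers $\delta_K$, tending to $0$ as $K\to\infty$, such that*
$$E^\mu\big[(h(X(1))\wedge K)\mathbf 1_{F_\infty}\big]\ge(1-\delta_K)\mu^2\qquad\text{for all }|\mu|\le1 .$$

Take $K\ge\lambda'\vee\varepsilon^{-1/2}$. Let $T_j\in[0,\infty]$ be the time that the three steps would take on coordinate $j$ with no budget limit. These variables are independent.

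We first examine a check of size $u$. If $\theta_j=0$, it needs more than $i$ increments with probability at most $e^{-2i}$. If $x=u\theta_j^2\ge1$, the $Z_i$ have mean $\pm4\sqrt x$, so the check ever ends with probability at most $\sum_{i\ge1}e^{-2ix}\le e^{-x}$.

Apply Lemma 2 to $X_j(t_0\,\cdot)/\sqrt{t_0}$. Under $\mathbb P_0$, the coordinate is kept and survives until $t\in[t_0,t_j]$ with probability at most $\gamma t_0/(Kt)=\gamma\lambda'/t$. Integrating this tail and adding the check, we obtain
$$\mathbb E_0T_j\le\gamma\lambda'\ln m_j+C,\qquad\mathbb E_0T_j^2\le Cm_j. \tag{5.7}$$
Since $m_jq_j\le1$, the total cost has variance at most $C\Sigma^2$. For large $C'$, it exceeds $\gamma\lambda'\sum_j\sigma_j^2\ln m_j+C'\Sigma$ with probability at most $\delta$.

Now let $\theta\in\Theta_\varepsilon$. Acceptance requires every $T_j$ to be finite. If $t_0\theta_j^2>1$ for some $j$, the check on that coordinate has size at least $K^2$, and ends with probability at most $e^{-K/\lambda'}$. Otherwise we use that, by Lemma 2,
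$$\mathbb P_\theta(T_j=\infty)\ge(1-\delta_K)(1-e^{-\varepsilon K^2})\,\lambda'\theta_j^2\qquad\text{if }\ \varepsilon/m_j\le\theta_j^2\le1/t_0. \tag{5.8}$$
By independence, the acceptance probability is then at most $\exp\{-(1-\delta_K)(1-e^{-\varepsilon K^2})\lambda'\}$. In both cases it is at most $e^{-\lambda'}+\delta$ for large $K$. ∎

#### 5.2.2 Proof of Theorem 2

Take $k_j=k$. For $\theta\in\mathcal S_{k,n}$, the coordinates with $m_j\theta_j^2<\varepsilon$ contribute to $\|\theta\|_2^2$ at most
$$\varepsilon\sum_{j:\theta_j\ne0}(1/k+q_j)\le2\varepsilon .$$
So $\|\theta\|_2^2\ge1+2\varepsilon$ implies $\theta\in\Theta_\varepsilon$. By scaling, the budgets of Proposition 3 multiplied by $(1+2\varepsilon)/\rho^2$ are sufficient.

The remainder $C\Sigma$ is negligible as $H\to\infty$. So is the remainder for the random design, because for any fixed $M>1$ and all $k\ge M$,
$$\ln(e/q_j)\le1+\ln M+G_{\rm ran}(1/q_j,k)/\ln M .$$
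Theorem 1 gives the matching lower bound. ∎

### 5.3 Proofs for ellipsoids and $l_p$-bodies

#### 5.3.1 Proof of Theorem 3

In this proof, constants may also depend on $\nu$ and $b$.

*Upper bounds.* Put $v_j=1-(j/D)^{2\nu}$. Every alternative satisfies
$$\sum_{j<D}v_j\theta_j^2\ge\rho^2-R^2D^{-2\nu}=\frac{2\nu}{2\nu+2b+1}\,\rho^2 .$$
The process $X_j(v_j\,\cdot)/\sqrt{v_j}$ is a Brownian motion with drift $\sqrt{v_j}\theta_j$, and it costs $v_j\sigma_j^2$ per unit of time. We apply Theorem 2, with no sparsity constraint, and (3.1) to these processes. Their costs have sum
$$\sum_{j<D}v_jj^{2b}\sim\frac{2\nu\,D^{2b+1}}{(2b+1)(2\nu+2b+1)}.$$
The normalized costs $q_j$ are at most $C/D$. For $i=1,2$, those below $D^{-1-\varepsilon}$ contribute $o(1)$ to $\sum_jq_j\ln^i(1/q_j)$. This sum is therefore equivalent to $\ln^iD$, and the three upper bounds follow.

*Lower bounds.* Fix $\eta\in(0,1)$, and take $\varepsilon$ with $(1+\varepsilon)(1-\eta)^{2\nu}<1$. Let $\omega_j$ be proportional to $j^{2b}$ on $j\le(1-\eta)D$. Take $m=1/\max_j\omega_j\asymp D$, $r^2=(1+\varepsilon)\rho^2$, $s_0=M$ and $s_1=m/M$.

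Under $\Pi_s$, the variable $\|\theta\|_2^2$ has mean $r^2$ and variance at most $r^4/s$. The variable $\sum_jj^{2\nu}\theta_j^2$ has mean tending to $(1+\varepsilon)(1-\eta)^{2\nu}R^2$, and variance at most $CR^4/s$. So (5.5) applies for large $M$ and small $\rho$. Since
$$B\ge\Big(\sum_{j\le(1-\eta)D}j^{2b}\Big)\sum_j\omega_j\bar T_j ,$$
the bounds for random and sequential designs follow on letting $\rho$, then $\varepsilon$, then $\eta$ tend to $0$.

For fixed designs, the ellipsoid contains the sphere of radius $\rho$ in the first $d=\lfloor(R/\rho)^{1/\nu}\rfloor$ coordinates. By Proposition 1 of [13], detecting this sphere requires $\rho^4\ge c\sum_{j\le d}T_j^{-2}$. We conclude by Hölder's inequality, as in (3.1). ∎

#### 5.3.2 Proof of Theorem 4

*Upper bound.* Scale so that $r=1$, and define $q$ from the coordinates in $J_1$. Let $\theta\in\mathcal E_{a,p}(R)$. If $j\notin J_1$, or if $j\in J_1$ and $\theta_j^2<1/k_j$, then $\theta_j^2\le|a_j\theta_j/R|^p$. These coordinates contribute at most $1$ to $\|\theta\|_2^2$. So do the coordinates of $J_1$ with $\theta_j^2<q_j$.

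If $\|\theta\|_2\ge2$, the restriction of $\theta$ to $J_1$ thus lies in $\Theta_{1/2}$. By Proposition 3, a budget $C\sum_{j\in J_1}\sigma_j^2g_\bullet(1/q_j,k_j)$ suffices. Separating the indices with $q_j<i_j^{-2}$ as in (5.6), we see that this is at most $C'\mathcal V_\bullet(1)$.

*Lower bound.* Suppose that $\theta$ has support $S\subset J_r$, with $|S|\le\min_{j\in S}k_j$ and $\|\theta\|_2\le r$. Hölder's inequality gives
$$\sum_j|a_j\theta_j|^p\le\max_{j\in S}a_j^p\,|S|^{1-p/2}r^p\le R^p .$$
So Lemma 1 applies, with $\rho=r/2$, to every $I\subset J_r$ and every integer $k\le\min_{j\in I}k_j$.

Let $I_m=\{j\in J_r:i_j\le m\}$, for $m\le|J_r|$. Split $I_m$ into at most $1+\log_2m$ groups according to the value of $\lfloor\log_2(k_j\wedge m)\rfloor$. On each group with at least $\sqrt m$ elements, Lemma 1(ii) gives $r^2\sum\bar T_j\ge c\sum g_\bullet(m,k_j)$. The other groups together satisfy
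$$\sum g_\bullet(m,k_j)\le C\sqrt m\ln^3(em)\le C'm\le C''r^2\sum_{j\in I_m}\bar T_j ,$$
the last step being Lemma 1(ii) with $k=1$. Hence $r^2\sum_{j\in I_m}\bar T_j\ge c\sum_{j\in I_m}g_\bullet(i_j,k_j)$ for every $m$. Summation by parts, as in Section 5.1.3, gives the result.

For $\mathcal S_{k,n}$, both arguments apply with $J_r=\{1,\dots,n\}$ and $k_j=k$. Scaling then removes the factors $2$. ∎

## 6. Appendix

Exit times at square-root boundaries were studied by Breiman [5] and Shepp [15]. Proving a sharp inequality by means of a self-similar function of $(W_t,t)$ follows the method used by Davis [9] for moment inequalities.

**Proof of Proposition 1.** Set $w(z)=0$ for $|z|\le1$, and
$$w(z)=(z^2-1)\int_1^{|z|}\frac{\gamma-2y\varphi(y)}{(y^2-1)^2\varphi(y)}\,dy\qquad\text{for }|z|>1 .$$
The function $2y\varphi(y)$ attains its maximum $\gamma$ at $y=1$. The numerator is thus non-negative, with a double zero at $1$. It follows that $w\ge0$, that $w$ is $C^1$, and that $w''$ is piecewise continuous and locally bounded. For $z>1$,
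$$\tfrac12w''-\tfrac z2w'+w=\frac{(\gamma-2z\varphi(z))'}{2(z^2-1)\varphi(z)}=1 .$$
Hence $V(x,t)=t\,w(x/\sqrt t)$ satisfies $\partial_tV+\frac12\partial_x^2V=\mathbf 1\{x^2>t\}$ off the parabola. Also
$$w(z)\sim\frac{\gamma}{z^3\varphi(z)}\qquad(z\to\infty), \tag{6.1}$$
so $\int w\varphi<\infty$.

Apply Itô's formula from a time $a>0$, with localization and Fatou's lemma:
$$\mathbb EV(W_{\tau\vee a},\tau\vee a)\le a\int w\varphi+\mathbb E\tau .$$
Letting $a\to0$, and setting $V(0,0)=0$, we get
$$\mathbb EV(W_\tau,\tau)\le\mathbb E\tau. \tag{6.2}$$

The substitution $s=t/\mu^2$ gives $\int_0^\infty(\ell_s(x,t)-N)_+ds=t\,f_N(x/\sqrt t)$, where
$$f_N(z)=\int_0^\infty\big(\cosh(\mu z)e^{-\mu^2/2}-N\big)_+\frac{2\,d\mu}{\mu^3}.$$
This function is even, and it vanishes when $e^{z^2/2}\le N$. For $N\ge2$ and $z>0$, the positive part is zero if $\mu<1/z$, and is always at most $\frac12e^{\mu z-\mu^2/2}$. Therefore
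$$f_N(z)\le e^{z^2/2}\int_{1/z}^\infty e^{-(\mu-z)^2/2}\frac{d\mu}{\mu^3}\sim\frac1{z^3\varphi(z)}\qquad(z\to\infty).$$
This bound does not depend on $N$. By (6.1), for large $N$ we have $f_N\le(1+\varepsilon)w/\gamma$ on all of $\mathbb R$. Together with (6.2), this proves (2.1).

For (2.2), we may assume $E^0\tau<\infty$. With $\mu=s^{-1/2}$,
$$\tfrac12(P^\mu+P^{-\mu})(\tau=\infty)=1-\mathbb E\ell_s(W_\tau,\tau)\le1-\mathbb E[\ell_s(W_\tau,\tau)\wedge N].$$
By bounded convergence, the right side equals $\lim_{t\to\infty}\mathbb E(\ell_s(W_{\tau\wedge t},\tau\wedge t)-N)_+$. Integrate in $s$, apply Fatou's lemma and (2.1), and let $\varepsilon\to0$.

For optimality, take the stopping time of one coordinate in Section 3, with $m_j=m$. By (5.7), its mean under $P^0$ is at most $\gamma\lambda'\ln m+C$. By (5.8), the left side of (2.2) is at least $(1-\delta_K)(1-e^{-\varepsilon K^2})\lambda'\ln(m/(\varepsilon t_0))$. Let $m\to\infty$, and then $K\to\infty$. ∎

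**Proof of Lemma 2.** On $L^2(\varphi)$, define
$$\mathcal P_tf(z)=E^0\big[f(X(t)/\sqrt t)\,\mathbf 1_{F_t}\mid X(1)=z\big].$$
Under $P^0$, the process $e^{-u/2}X(e^u)$ is stationary and reversible, so $\mathcal P_t$ is self-adjoint. Stopping the martingale $X(u)^2-u$ at its first zero after time $1$ gives $\mathcal P_th=h/t$. The first claim follows:
$$\langle h,\mathcal P_t1\rangle=\langle h,1\rangle/t=\gamma/t .$$

The kernel of $\mathcal P_t$ is supported where $h>0$. There, Cauchy–Schwarz gives $(\mathcal P_tf)^2\le(\mathcal P_th)\,\mathcal P_t(f^2/h)$. Integrating and using symmetry, we obtain $\|\mathcal P_t\|\le1/t$.

Let $\Lambda_t(z)=\exp(\mu\sqrt t\,z-\mu^2t/2)$. A change of measure and symmetry give
$$E^\mu[f(X(1))\mathbf 1_{F_t}]=\langle\mathcal P_tf,\Lambda_t\rangle .$$
For $f=h$, the right side is $t^{-1}\int h(z+\mu\sqrt t)\varphi(z)\,dz$, which is at least $\mu^2$ because $h(z)\ge z^2-1$. This bound persists as $t\to\infty$.

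For $f=(h-K)_+$ and $0<|\mu|\le1$, take $t=\mu^{-2}$. Then $\|\Lambda_t\|=\sqrt e$, so the right side is at most $\mu^2\sqrt e\,\|(h-K)_+\|$. Since $F_\infty\subset F_t$ and $h\wedge K=h-(h-K)_+$, the second claim holds with $\delta_K=\sqrt e\,\|(h-K)_+\|$. ∎

## References

[1] Andoni, A., Krauthgamer, R. and Onak, K. (2011) *Streaming algorithms via precision sampling*, Proc. FOCS.

[2] Baraud, Y. (2002) *Non-asymptotic minimax rates of testing in signal detection*, Bernoulli, **8**, 577–606.

[3] Berman, P., Raskhodnikova, S. and Yaroslavtsev, G. (2014) *$L_p$-testing*, Proc. STOC.

[4] Blanca, A., Chen, Z., Štefankovič, D. and Vigoda, E. (2023) *Complexity of high-dimensional identity testing with coordinate conditional sampling*, Proc. COLT.

[5] Breiman, L. (1967) *First exit times from a square root boundary*, Proc. Fifth Berkeley Symp. Math. Statist. Probab.

[6] Castro, R. M. (2014) *Adaptive sensing performance lower bounds for sparse signal detection and support estimation*, Bernoulli, **20**, 2217–2246.

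[7] Chernoff, H. (1959) *Sequential design of experiments*, Ann. Math. Statist., **30**, 755–770.

[8] Chhor, J., Mukherjee, R. and Sen, S. (2022) *Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates*, arXiv:2211.08580.

[9] Davis, B. (1976) *On the $L^p$ norms of stochastic integrals and other martingales*, Duke Math. J., **43**, 697–704.

[10] Haupt, J., Castro, R. M. and Nowak, R. (2011) *Distilled sensing: adaptive sampling for sparse detection and estimation*, IEEE Trans. Inform. Theory, **57**, 6222–6235.

[11] Ingster, Yu. I., Sapatinas, T. and Suslina, I. A. (2012) *Minimax signal detection in ill-posed inverse problems*, Ann. Statist., **40**; arXiv:1001.1853.

[12] Jamieson, K., Haas, D. and Recht, B. (2016) *On the detection of mixture distributions with applications to the most biased coin problem*, arXiv:1603.08037.

[13] Laurent, B., Loubes, J.-M. and Marteau, C. (2012) *Non asymptotic minimax rates of testing in signal detection with heterogeneous variances*, Electron. J. Stat., **6**; arXiv:0912.2423.

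[14] Levin, L. A. (1987) *One way functions and pseudorandom generators*, Combinatorica, **7**, 357–363.

[15] Shepp, L. A. (1967) *A first passage problem for the Wiener process*, Ann. Math. Statist., **38**, 1912–1914.

[16] Shiryaev, A. N. (1978) *Optimal Stopping Rules*, Springer.
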